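# The Price of Lipschitz Adaptivity in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many online learning algorithms must be given an upper bound on the norms of the gradients. Mhammedi, Koolen and Van Erven (2019) removed this input from Squint and MetaGrad at the cost of a factor $\sqrt2$ in the regret. We ask what it costs to remove it from an arbitrary algorithm on a bounded domain. We allow any regret bound that adds a known multiple of the Lipschitz constant to a data-dependent term, provided that this term does not grow on passing to a subinterval. The worst possible price over $T$ rounds is then a factor $\Theta(\ln\ln T)$. The upper bound is a black-box reduction that improves exponentially on the doubling trick. The lower bound holds for every learner, already with two experts. We also show that familiar bounds escape this price: the factor is exactly $1$ for worst-case and first-order bounds, and asymptotically $1$ for the second-order bounds of Squint and MetaGrad.

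## 1 Introduction

In *online convex optimization* (OCO), a learner picks points $\hat u_1,\dots,\hat u_T$ from a bounded convex domain. After each choice it sees the gradient $g_t$ of a convex loss, and it aims for small regret against every fixed comparator $u$. Prediction with expert advice is the case of linear losses on the simplex.

It is usually easier to design an algorithm when an upper bound $\lambda$ on the size of the gradients is given. A typical guarantee then reads
$$
\text{regret against }u\ \le\ H^u(g_1,\dots,g_T)+\Lambda\lambda . \tag{1}
$$
Here $H^u$ measures the difficulty of the data, and the second term is of lower order if $\lambda$ is accurate. Squint (Koolen and Van Erven, 2015) and MetaGrad (Van Erven and Koolen, 2016) have closely related guarantees, in which the main term also involves the learner's predictions:
$$
\text{regret against }u\ \le\ \sqrt{V_T^u\,\Gamma^u}+\Lambda^u\lambda,\qquad V_T^u=\sum_{t=1}^T\langle \hat u_t-u,g_t\rangle^2 . \tag{2}
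$$

An accurate $\lambda$ is rarely available. Mhammedi et al. (2019) redesigned Squint and MetaGrad so that $\lambda$ is replaced by the size $B_T$ of the largest observed gradient. Their restart scheme multiplies the main term by $\sqrt2$. They also observe that quantile bounds for experts are compatible with Lipschitz adaptivity, although the analogous bounds on unbounded domains are not.

This leaves a basic question. *If a bound can be achieved on a bounded domain when the Lipschitz constant is known, how much of it survives when the constant is unknown?* In particular, does a constant factor such as $\sqrt2$ always suffice, and is it needed for (2)?

**Main Contributions.** Our main result determines the worst-case price for bounds of the form (1). We assume only that $H^u$ is nonnegative and *hereditary*, meaning that it does not increase when the data are restricted to a subinterval.

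- Any algorithm satisfying (1) can be converted into one that does not need $\lambda$ and has regret $O(H^u\ln\ln T+\Lambda B_T)$ (Theorem 2). The reduction runs $O(\ln\ln T)$ copies of the algorithm in parallel.
- The factor $\ln\ln T$ is unavoidable for a coin-betting bound with two experts (Theorem 4). This holds for all learners, black-box or not. The two results match along the whole trade-off: if the additive term may be $A\,B_T$, the optimal factor is of order $\ln(\ln T/\ln A)$.

We then give two reductions that avoid this price.

- Every worst-case or first-order bound is preserved with factor exactly $1$, at the additive cost of one round (Theorem 5).
- Every bound of the form (2) with $\Lambda^u=O(\Gamma^u)$ is preserved with factor $1+\epsilon$, for any fixed $\epsilon>0$, after adding $O(\ln\ln T)$ to $\Gamma^u$ (Theorem 8). So the factor $\sqrt2$ is not needed.

**Related Work.** Lipschitz adaptivity has mostly been obtained one algorithm at a time. Examples include Hedge (Cesa-Bianchi et al., 2007; De Rooij et al., 2014), regularized leaders (Orabona and Pál, 2018), and parameter-free methods (Mhammedi and Koolen, 2020; Jacobsen and Cutkosky, 2022). Recent examples cover interval regret (Xie et al., 2026) and methods that lift the domain to a cone (Asgari, 2026; Grand-Clément et al., 2026). Van Erven et al. (2021) refine the scheme of Mhammedi et al. (2019) for MetaGrad by restarting only its master.

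The closest general tools are gradient clipping (Cutkosky, 2019), isotuning (Orseau and Hutter, 2021), and the restart wrapper of Mhammedi (2022, Appendix E). They apply to algorithms that can already accommodate a changing scale. For an algorithm that needs a fixed $\lambda$, the only general method we know is the doubling trick (Cesa-Bianchi and Lugosi, 2006). Its analysis loses a factor $4$ on worst-case bounds and a factor of order $\ln T$ on (1).

The impossibility results of Cutkosky and Boahen (2017) and Mhammedi and Koolen (2020) concern unbounded domains. Our lower bound uses the martingale test for achievable bounds of Foster et al. (2015).

**Outline.** Section 2 treats hereditary bounds, Section 3 gives the two lossless reductions, and Section 4 concludes. Proofs are in the appendices.

**Problem Setting and Notation.** The domain $\mathcal U\subset\mathbb R^d$ is compact and convex. We fix a seminorm with $\langle u-v,g\rangle\le\|g\|$ for all $u,v\in\mathcal U$. Examples are the Euclidean norm multiplied by the diameter and, for experts, the range of the loss vector. Let $b_t=\|g_t\|$ and $B_t=\max_{s\le t}b_s$, with $B_0=0$. Initial rounds with $b_t=0$ can be skipped, so we assume $b_1>0$. By convexity it suffices to bound the linearized regret
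$$
R_T^u=\sum_{t=1}^T\langle\hat u_t-u,g_t\rangle .
$$

A *base algorithm* $\mathsf{Alg}$ is deterministic, predicts $y_t\in\mathcal U$, and accepts gradients with $\|h_t\|\le1$. Its regret is $\operatorname{Reg}^u(h_{1:n})=\sum_{t\le n}\langle y_t-u,h_t\rangle$. We write $\mathsf{Alg}(\lambda)$ for $\mathsf{Alg}$ run on the vectors $g_t/\lambda$. All our reductions use one gradient per round, and their predictions are unchanged when the losses are rescaled.

## 2 An Optimal Reduction for Hereditary Bounds

A function $H^u\ge0$ of finite gradient sequences is *hereditary* if $H^u(g_{s:t})\le H^u(g_{1:n})$ whenever $1\le s\le t\le n$. Nonnegative increasing functions of $\sum_t\|g_t\|^2$, $\sum_t\langle u,g_t\rangle^2$ or $\sum_{t\ge2}\|g_t-g_{t-1}\|^2$ are hereditary. Any nonnegative bound becomes hereditary when replaced by its maximum over subintervals.

Throughout this section we assume that, for some known $\Lambda\ge1$,
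$$
\mathsf{Alg}(\lambda)\text{ has regret at most }H^u(g_{1:n})+\Lambda\lambda\quad\text{whenever } n\le T\text{ and }\max_{t\le n}\|g_t\|\le\lambda. \tag{3}
$$
The reduction does not need to know $H^u$.

### 2.1 Doubling with Alarms

Fix a ratio $q\ge2$. The doubling trick maintains a *level* $j$, runs $\mathsf{Alg}(q^j)$, and restarts at a higher level when a gradient is too large. About $\log_qT$ levels can matter, and each may cost $H^u$. Restarting only once every $2^k$ levels reduces this cost, but inflates the additive term by up to $q^{2^k}$.

We run one such *track* for each $k$. Track $k$ receives a fixed weight, small enough to make its additive term harmless. The slow tracks then have almost no influence on the prediction, but they serve as monitors. If a slow track gets far ahead of a faster one, we raise the level even though no large gradient has appeared. This suppresses further restarts. It also terminates the slow track's current run, which locks in its lead, and that lead pays for the higher level.

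The first prediction of $\mathsf{Alg}(\lambda)$ does not depend on $\lambda$, so we may choose units in which $b_1=1$. Let $\kappa\ge0$ be the least integer with $q^{2^\kappa}\ge T$. For $0\le k\le\kappa$, a *$k$-block* is a set of levels
$$
I=\{a2^k,\dots,(a+1)2^k-1\},\qquad a\in\{0,1,2,\dots\}.
$$
Its scale and its threshold are
$$
\lambda_I=q^{\max I},\qquad \theta_I=\Lambda\lambda_I\,q^{4\cdot 2^k}.
$$
The weights are $w_k=q^{-2\cdot2^k}$ for $1\le k\le\kappa$, and $w_0=1-\sum_{k\ge1}w_k>0$.

> **Algorithm 1 (Alarms).** Set $j_1=0$. In round $t$, let $I_k$ be the $k$-block containing $j_t$.
>
> 1. For each $k$, if $t=1$ or $I_k$ has changed, start a fresh copy of $\mathsf{Alg}(\lambda_{I_k})$ on track $k$.
> 2. Collect the predictions $y_t^k$ of the tracks, play $\hat u_t=\sum_kw_ky_t^k$, and observe $g_t$.
> 3. For each $k$ with $b_t\le\lambda_{I_k}$, pass $g_t$ to track $k$. For these $k$, say that $I_k$ *rings* if, for some $l<k$,
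> $$\sum_{s\le t\,:\,j_s\in I_k}\langle y_s^l-y_s^k,g_s\rangle>\theta_{I_k}.$$
> 4. Let $j_{t+1}$ be the least integer $j\ge j_t$ such that $q^j\ge b_t$ and $j>\max I$ for every block $I$ that rang.

For the analysis, fix $u$ and any number $H\ge H^u(g_{1:T})$. Define the rounds served by a block, and the regret of track $l$ on those rounds, by
$$
\mathcal T(I)=\{t\le T: j_t\in I,\ b_t\le\lambda_I\},\qquad R_l(I)=\sum_{t\in\mathcal T(I)}\langle y_t^l-u,g_t\rangle .
$$

**Lemma 1.** *Every $k$-block $I$ satisfies the following.*

*(a) $R_k(I)\le H+\Lambda\lambda_I$.*

*(b) $R_l(I)\le H+2\theta_I$ for all $l\le k$.*

*(c) If $I$ rings, then $R_k(I)\le 2^k(H+2\Lambda\lambda_I)-\theta_I$.*

By (b), a fast track pays $H$ only once on a block, however often it restarts there. Part (c) supplies the negative regret that pays for an alarm. Covering the relevant levels by $O(\kappa)$ blocks gives our main upper bound.

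**Theorem 2.** *Under (3), Algorithm 1 guarantees, for all gradient sequences and all $u\in\mathcal U$,*
$$
R_T^u\le(15\kappa+14)\,H^u(g_{1:T})+(5q\Lambda+3)\,B_T,
\qquad \kappa=\Big\lceil\log_2\max\Big\{1,\frac{\ln T}{\ln q}\Big\}\Big\rceil .
$$

For $q=2$ this is $O(H^u\ln\ln T+\Lambda B_T)$. The horizon enters the reduction only through the number $\kappa+1$ of tracks.

### 2.2 A Matching Lower Bound

Take $\mathcal U=[0,1]$ and $\|g\|=|g|$, which is the setting of two experts. For an interval of rounds $J$, let $Q_J=\sum_{t\in J}g_t^2$ and $B_J=\max_{t\in J}|g_t|$. Define
$$
H^u(g_{1:n})=3u\,\max_J\sqrt{Q_J\ln\big(eQ_J/B_J^2\big)}, \tag{4}
$$
where intervals with $B_J=0$ contribute zero. This bound is hereditary and scales linearly with the losses. It asks for constant regret against one expert, as in Even-Dar et al. (2008), and for a coin-betting rate against the other (Orabona and Pál, 2016). Standard techniques achieve it when the Lipschitz constant is known.

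**Lemma 3.** *There is a base algorithm that satisfies (3) for every $T$, with $H^u$ as in (4) and $\Lambda=3$.*

**Theorem 4.** *Let $T\ge3$, $A\ge1$ and $C\ge0$. Suppose that a possibly randomized learner has expected regret at most $C\,H^u(g_{1:T})+A\,B_T$ for all $g_{1:T}\in[-1,1]^T$ and $u\in\{0,1\}$, with $H^u$ as in (4). Then*
$$
C\ \ge\ \frac1{26}\left(\ln\frac{\ln(T/2)}{\ln(1024A)}-3\right).
$$

Thus $C=\Omega(\ln\ln T)$ even if $A$ is polylogarithmic in $T$. Conversely, for $A\ge33$ we may apply Theorem 2 with $q=(A-3)/15$. The two theorems then agree up to a constant factor whenever $\ln T/\ln A$ exceeds a sufficiently large absolute constant.

## 3 Bounds for Which Adaptivity Is Free

### 3.1 Worst-case and First-order Bounds

Here we never stop a copy of the base algorithm. Each increase of $B_t$ adds a new copy, whose weight is the size of the increase.

> **Algorithm 2 (Layers).** Play any point in round $1$. After each round $s$ with $a_s:=B_s-B_{s-1}>0$, start a new copy of $\mathsf{Alg}$, with predictions $y_t^s$ for $t>s$. In round $t\ge2$, play
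> $$\hat u_t=\frac1{B_{t-1}}\sum_{s<t}a_sy_t^s,$$
> and pass $h_t=g_t/B_t$ to all copies started before round $t$.

**Theorem 5.** *Suppose that, for all admissible inputs of length $0\le n\le T$,*
$$
\operatorname{Reg}^u(h_{1:n})\le F\Big(u,\sum_{t\le n}\phi(u,h_t)\Big),
$$
*where $F(u,\cdot)$ is concave and nondecreasing, and $\phi(u,\cdot)\ge0$ is positively homogeneous of degree one. Then Algorithm 2 guarantees*
$$
R_T^u\le B_T\,F\Big(u,\frac1{B_T}\sum_{t\le T}\phi(u,g_t)\Big)+B_T .
$$

The first term is exactly the guarantee of $\mathsf{Alg}(B_T)$, the copy tuned with hindsight. Taking $\phi=0$ covers all worst-case bounds, including those that depend on the comparator. In particular, knowing the Lipschitz constant improves the minimax regret by at most $B_T$, on every domain.

For $K$ experts and known $T$, Hedge gives the scale-free bound $B_T(\sqrt{(T/2)\ln K}+1)$. For two experts, the optimal anytime algorithm of Harvey et al. (2020) gives $B_T(\tfrac\gamma2\sqrt T+1)$ for all $T$, where $\gamma\approx1.307$.

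If the gradient sequence is fixed in advance, one copy suffices. Restart it after round $t$ with probability $a_t/B_t$. Copy $s$ is then in charge in round $t$ with probability $a_s/B_{t-1}$, so the expected regret equals that of Algorithm 2.

### 3.2 Second-order Bounds

The variance in (2) is measured at the learner's own predictions, so averaging copies does not preserve it. We use the master–slave architecture and wake-up rule of Mhammedi et al. (2019), with two changes. The slaves are copies of an arbitrary algorithm satisfying (2). The master is never restarted, because each new slave inherits the mean weight of those already present. Related rules for adding experts are studied by Mourtada and Maillard (2017).

To cover Squint as well as MetaGrad, let the comparator be a distribution $\rho$ on $\mathcal U$, and write $R_T^\rho=\mathbb E_{u\sim\rho}R_T^u$ and $V_T^\rho=\mathbb E_{u\sim\rho}V_T^u$. We assume that, for all admissible inputs of length $0\le n\le T$,
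$$
\mathbb E_\rho\operatorname{Reg}^u(h_{1:n})\le\sqrt{\Gamma^\rho\,\mathbb E_\rho\sum_{t\le n}\langle y_t-u,h_t\rangle^2}+\Lambda^\rho. \tag{5}
$$
The reduction does not need to know $\Gamma^\rho$, $\Lambda^\rho$ or $T$.

Fix $\epsilon\in(0,1/2]$. Let $\sigma_t=\sum_{s\le t}b_s$, and let $\bar g_t=g_tB_{t-1}/B_t$ be the clipped gradient of Cutkosky (2019). The grid of learning rates and the active sets are
$$
\mathcal G=\{(1+\epsilon)^i/b_1:i\in\mathbb Z\},\qquad
\mathcal A_1=\emptyset,\qquad
\mathcal A_t=\mathcal G\cap\Big[\frac1{\sigma_{t-1}},\frac\epsilon{B_{t-1}}\Big]\quad(t\ge2).
$$
Both endpoints are nonincreasing, so each $\eta$ is active during an interval of rounds. For $t\le T$ we have $|\mathcal A_t|\le N:=1+\log_{1+\epsilon}T$.

> **Algorithm 3 (Rates).** In round $t$:
>
> 1. Give each newly active $\eta$ a fresh copy of $\mathsf{Alg}$. Set its weight $w^\eta$ to the mean weight in $\mathcal A_t\cap\mathcal A_{t-1}$, or to $1$ if that set is empty.
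> 2. Play $\hat u_t=\sum_{\eta\in\mathcal A_t}\eta w^\eta y_t^\eta\big/\sum_{\eta\in\mathcal A_t}\eta w^\eta$, or any point if $\mathcal A_t=\emptyset$.
> 3. For each $\eta\in\mathcal A_t$, let $p_t^\eta=\eta\langle\hat u_t-y_t^\eta,\bar g_t\rangle$. Multiply $w^\eta$ by $1+p_t^\eta$, and pass $(1-2p_t^\eta)\,\eta\bar g_t/(2\epsilon)$ to its copy.

Since $|p_t^\eta|\le\eta\|\bar g_t\|\le\epsilon$, the copies receive vectors of norm at most $1$. In the next two lemmas, the sums run over the rounds $t\le T$ in which $\eta$ is active.

**Lemma 6.** *Every $\eta\in\mathcal G$ satisfies $\sum_t\big(p_t^\eta-(p_t^\eta)^2\big)\le2\ln N$.*

**Lemma 7.** *Let $\bar r_t^u=\langle\hat u_t-u,\bar g_t\rangle$. Under (5), every $\eta\in\mathcal G$ satisfies*
$$
\mathbb E_\rho\sum_t\big(\eta\bar r_t^u-(\eta\bar r_t^u)^2\big)\le\sum_t\big(p_t^\eta-(p_t^\eta)^2\big)+\tfrac14(1+2\epsilon)^2\Gamma^\rho+2\epsilon\Lambda^\rho .
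$$

**Theorem 8.** *For every $\rho$ satisfying (5), Algorithm 3 guarantees*
$$
R_T^\rho\le\Big(1+\frac\epsilon2\Big)\sqrt{V_T^\rho\,\widetilde\Gamma}+\frac{B_T\widetilde\Gamma}{2\epsilon},
\qquad
\widetilde\Gamma=(1+2\epsilon)^2\Gamma^\rho+8\epsilon\Lambda^\rho+8\ln N+8 .
$$

Both Squint and MetaGrad have $\Lambda^\rho=O(\Gamma^\rho)$. The coefficients of their leading terms, $\sqrt{V_T^\rho\,\mathrm{KL}(\rho\|\pi)}$ for a prior $\pi$ and $\sqrt{V_T^u\,d\ln T}$, therefore grow by a factor of only $1+O(\epsilon)$. The same holds for any sharper algorithm of this type.

## 4 Conclusion

A bounded domain does not make Lipschitz adaptivity free, even up to constant factors. For hereditary bounds of the form (1), the price is at most of order $\ln\ln T$, and two experts suffice to force it. For worst-case, first-order and second-order bounds, one can design the algorithm for a known Lipschitz constant and remove that assumption afterwards, keeping the leading constant.

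Theorem 2 needs one known coefficient $\Lambda$ that works for all comparators, whereas Theorems 5 and 8 allow it to depend on the comparator. We do not know whether the factor $\ln\ln T$ still suffices for general hereditary bounds with an unknown, comparator-dependent coefficient.

## References

- K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- A. Cutkosky and K. Boahen. Online learning without prior information. *COLT*, 2017.
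- T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.
- T. van Erven, W. M. Koolen and D. van der Hoeven. MetaGrad: Adaptation using multiple learning rates in online learning. *JMLR*, 2021.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- D. J. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.
- J. Grand-Clément, J. Kwon and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
- N. J. A. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret for two experts. *FOCS*, 2020.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. *COLT*, 2022. arXiv:2111.05818.
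- Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.
- Z. Mhammedi, W. M. Koolen and T. van Erven. Lipschitz adaptivity with multiple learning rates in online learning. *COLT*, 2019.
- J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, 2017.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.
- L. Orseau and M. Hutter. Isotuning with applications to scale-free online learning. arXiv:2112.14586, 2021.
- S. de Rooij, T. van Erven, P. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- Y.-F. Xie, S. Wang, P. Zhao and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

## Appendix A. Proofs of Section 2

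**Proof of Lemma 1.** The level never decreases, so the rounds with $j_t\in I$ form an interval. The level leaves $I$ after any round in which $b_t>\lambda_I$ or $I$ rings. Hence $\mathcal T(I)$ is that interval, possibly without its last round.

(a) On $\mathcal T(I)$, track $k$ is a fresh run of $\mathsf{Alg}(\lambda_I)$ on consecutive gradients of size at most $\lambda_I$. The claim follows from (3) and heredity.

(b) Note that $(\Lambda+1)\lambda_I\le\theta_I$. The case $l=k$ follows from (a). For $l<k$, the sum in Step 3 is at most $\theta_I$ before the last round of $\mathcal T(I)$, and that round adds at most $\lambda_I$. So $R_l(I)\le R_k(I)+\theta_I+\lambda_I$, and we apply (a).

(c) A block can ring only in the last round of $\mathcal T(I)$, so $R_k(I)<R_l(I)-\theta_I$ for some $l<k$. There are at most $2^k$ $l$-blocks $I'\subset I$. The set $\mathcal T(I)$ consists of the sets $\mathcal T(I')$ and at most one further round for each $I'$. That further round has $b_t\le\lambda_I$. Applying (a) to each $I'$ gives $R_l(I)\le2^k(H+\Lambda\lambda_I+\lambda_I)$. ∎

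**Proof of Theorem 2.** It suffices to prove the bound with any positive $H\ge H^u(g_{1:T})$ in place of $H^u(g_{1:T})$. Put $m=\log_q(H/\Lambda)$.

*Step 1: overflow rounds.* Call round $t$ an *overflow* if $b_t>q^{j_t}$. By Step 4 of the algorithm, each interval $(q^{i-1},q^i]$ contains $b_t$ for at most one overflow round. Summing a geometric series below the largest one shows that the overflow rounds have total size at most $3B_T$.

*Step 2: cheap blocks.* Call a $k$-block $I$ *cheap* if $\theta_I\le H$, that is, if
$$
\max I+4\cdot2^k\le m .
$$
Sub-blocks of cheap blocks are cheap. Suppose that $k<\kappa$, and that $I$ is cheap but the $(k+1)$-block containing it is not. The maximum of the larger block is at most $\max I+2^k$, so
$$
m-9\cdot2^k<\max I\le m-4\cdot 2^k .
$$
There are therefore at most five maximal cheap $k$-blocks for each $k<\kappa$.

*Step 3: the regret of one track.* Fix $l$. Partition the levels into the maximal cheap $k$-blocks with $l\le k\le\kappa$ and the $l$-blocks that are not cheap. Every round is an overflow or lies in $\mathcal T(I)$ for a block $I$ of this partition. We bound $R_l(I)$ in four cases.

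- *Cheap $\kappa$-blocks.* Each of their rounds has $b_t\le\lambda_I\le Hq^{-4\cdot2^\kappa}\le H/T$. Together they contribute at most $H$.
- *Other maximal cheap blocks.* There are at most $5\kappa$ of them. Each contributes at most $3H$, by Lemma 1(b).
- *Non-cheap $l$-blocks with $\max I\le m$.* These have $\max I>m-4\cdot2^l$, so there are at most four. Each contributes at most $2H$, by Lemma 1(a).
- *$l$-blocks with $\max I>m$.* Here $H<\Lambda\lambda_I$, so each contributes at most $2\Lambda\lambda_I$. Those that are visited have distinct maxima, none above $j_T+2^l-1$. Together they contribute at most $4\Lambda q^{j_T+2^l-1}$.

Hence
$$
\sum_{t=1}^T\langle y_t^l-u,g_t\rangle\le(15\kappa+9)H+3B_T+4\Lambda q^{j_T+2^l-1}. \tag{6}
$$
Since $\sum_lw_lq^{2^l-1}\le1+\sum_{l\ge1}2^{-2^l-1}\le5/4$, averaging over the tracks gives
$$
R_T^u\le(15\kappa+9)H+3B_T+5\Lambda q^{j_T}. \tag{7}
$$

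*Step 4: paying for the final level.* If $q^{j_T}\le qB_T$ or $\Lambda q^{j_T}\le H$, the theorem follows from (7). Suppose that neither holds. Then $j_T>0$, and no gradient forced the level as high as $j_T$. So $j_T=\max I+1$ for some $k$-block $I$ that rang, where necessarily $k\ge1$.

We have $H<\Lambda q^{j_T}=q\Lambda\lambda_I<\theta_I$, so $I$ is not cheap. It therefore belongs to the partition used for track $k$, where it was charged a nonnegative amount. Consequently (6) for $l=k$ remains true with $R_k(I)$ added to its right-hand side, and (7) remains true with $w_kR_k(I)$ added. By Lemma 1(c),
$$
w_kR_k(I)\le w_k2^{k+1}q\Lambda\lambda_I-q^{2\cdot2^k}\Lambda\lambda_I\le(1-q^3)\,q\Lambda\lambda_I\le-7\Lambda q^{j_T}.
$$
This cancels the last term of (7). ∎

**Proof of Lemma 3.** We mix constant betting fractions $\eta\in\{2^{-i}:i\ge1\}$ and enforce the constraint $y_t\le1$ as in Cutkosky (2020). Define
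$$
W_t=\sum_\eta\eta\prod_{s\le t}(1+\eta z_s),\qquad v_t=\sum_\eta\eta^2\prod_{s<t}(1+\eta z_s),\qquad y_t=\min\{v_t,1\}.
$$
Here $z_t=0$ if $v_t>1$ and $h_t<0$, and $z_t=-h_t$ otherwise. In every case $(y_t-u)h_t\le(u-v_t)z_t$ for $u\in[0,1]$. Since $W_0=1$ and $W_t-W_{t-1}=v_tz_t$,
$$
\operatorname{Reg}^u(h_{1:n})\le uZ+1-W_n,\qquad Z=\sum_{t\le n}z_t .
$$
In particular $\operatorname{Reg}^0\le1$.

Let $Q=\sum_th_t^2$. We use the inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ (Cesa-Bianchi et al., 2007), followed by $e^x\ge1+x$. For each $\eta$ this gives
$$
W_n\ge\frac1\eta e^{\eta Z-\eta^2Q+2\ln\eta}\ge Z-\eta Q-\frac{\ln\eta^{-2}-1}{\eta},
$$
and therefore
$$
\operatorname{Reg}^1\le1+\eta Q+\frac{\ln\eta^{-2}-1}\eta .
$$
If $Q\le1$, then $\eta=1/2$ gives $\operatorname{Reg}^1\le3$. If $Q>1$, put $x=\sqrt{Q/\ln(eQ)}>1$ and choose $1/\eta\in[x,2x)$. Then $\ln\eta^{-2}-1\le\ln(eQ)$, so $\operatorname{Reg}^1\le1+3\sqrt{Q\ln(eQ)}$.

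The regret is affine in $u$. Substituting $h_t=g_t/\lambda$, multiplying by $\lambda$, and using $\lambda\ge\max_t|g_t|$ inside the logarithm gives (3). ∎

**Proof of Theorem 4.** Replacing each prediction by its mean, we may assume that the learner is deterministic. Let
$$
n_0=\lceil\log_{32}A\rceil,\qquad n_1=\lfloor\log_{1024}(T/2)\rfloor .
$$
Then $(n_1+1)/(n_0+1)\ge\ln(T/2)/(2\ln(1024A))$, so it suffices to show that
$$
26\,C\ge\ln\frac{n_1+1}{n_0+1}-2. \tag{8}
$$
This is trivial unless $n_1>n_0$, which we now assume.

*The random sequence.* Play phases $i=n_1,n_1-1,\dots,n_0+1$, in this order. Phase $i$ consists of $1024^i$ independent uniform signs, multiplied by $\beta_i=32^{-i}/i$. Its sum has variance $1/i^2$. The phase *succeeds* if its sum is at most $-1/(2i)$. After the first failed phase, or after the last phase, all gradients are zero. The phases use at most $2\cdot1024^{n_1}\le T$ rounds.

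A sum $X$ of independent signs has $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality and symmetry, a phase that is reached succeeds with conditional probability at least $\frac12\cdot\frac9{16}\cdot\frac13>\frac1{16}$. Let $E$ be the event that all phases succeed. Then $\Pr(E)>0$ and
$$
\Pr(\text{phase $i$ is reached})\le16^{i-n_0}\Pr(E).
$$
Consequently,
$$
A\,\mathbb E B_T\le A\Pr(E)\sum_{i>n_0}16^{i-n_0}32^{-i}=A\,32^{-n_0}\Pr(E)\le\Pr(E). \tag{9}
$$

*The bound stays small.* Consider an interval $J$ whose last nonzero gradient lies in phase $i$. Then $B_J=\beta_i$ and $Q_J\le\sum_{r\ge i}r^{-2}\le2/i$. Hence
$$
Q_J\ln\big(eQ_J/B_J^2\big)\le\frac2i\ln\big(2e\,i\,1024^i\big)\le18 .
$$
So $H^1\le3\sqrt{18}<13$ for every realization.

*The regret does not.* Let $S=-\sum_tg_t=R_T^1-R_T^0$. On $E$ we have
$$
S\ge\sum_{i=n_0+1}^{n_1}\frac1{2i}\ge\frac12\ln\frac{n_1+1}{n_0+1}.
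$$
Use the assumed guarantee for $u=1$ on $E$, and the one for $u=0$ elsewhere. Since $H^0=0$, this gives
$$
R_T^0\le AB_T-\mathbf 1_E\Big(\frac12\ln\frac{n_1+1}{n_0+1}-13C\Big).
$$
The gradients are martingale differences, so $\mathbb ER_T^0=\mathbb E\sum_t\hat u_tg_t=0$. Taking expectations, applying (9), and dividing by $\Pr(E)$ gives (8). ∎

## Appendix B. Proofs of Section 3

**Proof of Theorem 5.** Let $h_t=g_t/B_t$ for all $t\ge1$. Since $g_t=(a_t+B_{t-1})h_t$, the definition of $\hat u_t$ gives
$$
\langle\hat u_t-u,g_t\rangle=a_t\langle\hat u_t-u,h_t\rangle+\sum_{s<t}a_s\langle y_t^s-u,h_t\rangle .
$$
Summing over $t$ and exchanging the sums yields the identity
$$
R_T^u=\sum_{s=1}^Ta_s\Big(\langle\hat u_s-u,h_s\rangle+\operatorname{Reg}^u(h_{s+1:T})\Big).
$$
Each inner product is at most $1$, and $\sum_sa_s=B_T$. Jensen's inequality with weights $a_s/B_T$ therefore gives
$$
R_T^u\le B_T+B_T\,F\Big(u,\frac1{B_T}\sum_sa_s\sum_{t>s}\phi(u,h_t)\Big).
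$$
The double sum equals $\sum_tB_{t-1}\phi(u,h_t)$, which is at most $\sum_t\phi(u,g_t)$ by homogeneity. ∎

**Proof of Lemma 6.** By the choice of $\hat u_t$, we have $\sum_{\eta\in\mathcal A_t}w^\eta p_t^\eta=0$. So Step 3 preserves the total weight of the active slaves, and departures can only decrease it. Process the arrivals of a round one at a time, after the departures. Each arrival leaves the mean weight unchanged.

Fix a slave $\eta$ that becomes active. After the arrivals of its first round, it holds at least a fraction $1/N$ of the total weight. Any slave that arrives in a later round has a smaller learning rate, and so remains active for as long as $\eta$ does.

The $i$-th such arrival during the lifetime of $\eta$ thus finds at least $i$ slaves present, and multiplies the total weight by at most $1+1/i$. There are at most $N-1$ such arrivals, so the total weight grows by a factor of at most $N$. Since $w^\eta$ never exceeds the total weight,
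$$
\prod_t(1+p_t^\eta)\le N^2 .
$$
Taking logarithms and using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ finishes the proof. ∎

**Proof of Lemma 7.** Write $p_t=p_t^\eta$ and $\delta_t=\eta\langle y_t^\eta-u,\bar g_t\rangle$. Then $\eta\bar r_t^u=p_t+\delta_t$, and
$$
\eta\bar r_t^u-(\eta\bar r_t^u)^2=(p_t-p_t^2)+(1-2p_t)\delta_t-\delta_t^2. \tag{10}
$$
The instantaneous regret of the copy on its own input is $(1-2p_t)\delta_t/(2\epsilon)$. Put $\Delta=\mathbb E_\rho\sum_t\delta_t^2$. By (5) and $|1-2p_t|\le1+2\epsilon$,
$$
\mathbb E_\rho\sum_t(1-2p_t)\delta_t\le(1+2\epsilon)\sqrt{\Gamma^\rho\Delta}+2\epsilon\Lambda^\rho\le\Delta+\tfrac14(1+2\epsilon)^2\Gamma^\rho+2\epsilon\Lambda^\rho .
$$
Now sum (10) over $t$ and average over $\rho$. ∎

**Proof of Theorem 8.** Take any $\eta\in\mathcal G$ with $\eta\le\epsilon/B_T$. It is inactive exactly in the initial rounds with $\sigma_{t-1}<1/\eta$. Those rounds have total size at most $1/\eta+B_T\le2/\eta$, so they contribute at most $2$ to $\sum_t\eta\bar r_t^u$.

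Combining this with Lemmas 6 and 7, and using $|\bar r_t^u|\le|\langle\hat u_t-u,g_t\rangle|$, we obtain
$$
\mathbb E_\rho\sum_{t=1}^T\bar r_t^u\le\eta V_T^\rho+\frac{\widetilde\Gamma}{4\eta}.
$$
Clipping changes the regret by at most $\sum_t\|g_t-\bar g_t\|\le\sum_t(B_t-B_{t-1})=B_T$.

Let $\eta_*=\min\big\{\sqrt{\widetilde\Gamma/(4V_T^\rho)},\ \epsilon/B_T\big\}$, where the first entry is infinite if $V_T^\rho=0$. Choose $\eta\in\mathcal G$ in $(\eta_*/(1+\epsilon),\eta_*]$. Then
$$
R_T^\rho\le\frac12\sqrt{V_T^\rho\widetilde\Gamma}+(1+\epsilon)\Big(\frac12\sqrt{V_T^\rho\widetilde\Gamma}+\frac{B_T\widetilde\Gamma}{4\epsilon}\Big)+B_T .
$$
The theorem follows because $\epsilon\le1/2$ and $\widetilde\Gamma\ge8$. ∎
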